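# Minmax-distance approximation and separation problems: the number of local optima

Claude

*Autonomous unpublished manuscript*

**Abstract** A center hyperplane in $\mathbb R^d$, $d\ge2$, minimizes the largest of $n>d$ distances, each measured with its own gauge or, more generally, its own coercive convex cost. We show that this problem has at most $M(n,d)\sim(2^{d-1}-1)\binom nd$ isolated local optima, each a single hyperplane or a connected plateau, where $M$ is given explicitly. The bound is attained by smooth convex costs for all $n$ and $d$, and by gauges in the plane. For norms its order $n^d$ is correct in every dimension. Each local optimum of positive value is a maximum-margin separator of at most $d+1$ data, which yields a finite dominating set for arbitrary smooth gauges. The bound also holds for the number of components of the space of hyperplane transversals to $n$ compact convex sets. In the plane the largest number of such components is exactly $\lfloor 3n^2/8\rfloor$ for $n\ge4$. For the minmax separation of $p$ points from $q$ points, $p+q>d$, the bound becomes $1+\binom{p+q-1}d-\binom{p-1}d-\binom{q-1}d$. It is attained in every dimension by smooth norms, on separable data.

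**Keywords** Center hyperplane · Gauge · Local optima · Hyperplane transversal · Linear separation

**Mathematics Subject Classification** 90C26 · 90C47 · 52A35

## 1 Introduction

Locating a hyperplane so that the largest distance to a finite set of users is smallest is a basic model in location theory and in orthogonal regression [12, 17]. The objective is not convex. Exact methods therefore rely on a *finite dominating set*, a list of candidates known to contain an optimum, while local search has to cope with many local optima.

Plastria and Carrizosa [15] allowed each user its own gauge. They proved that some center hyperplane in $\mathbb R^d$ is at maximal distance from $d+1$ users, and extended this to a separation problem. Their enumeration procedure, however, needs one common gauge and points in general position. With different gauges, equidistance from $d+1$ users is a nonlinear system that may have infinitely many solutions. It remained to find the right candidates, and to know how multimodal these problems can be.

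In this paper we count the local optima through a linear-algebraic formula in the margins by which small groups of users can be separated. This gives upper bounds valid for arbitrary convex costs, without general position or algebraic assumptions, and a criterion for equality. We then construct instances meeting the criterion. The center bound is attained by convex costs in all dimensions, and by gauges in the plane. The separation bound is attained by norms in all dimensions, on separable data. For center problems with gauges and $d\ge3$ we determine the order $n^d$, but the leading constant only within a factor $2^{d-1}$.

Since a sublevel set of the objective is the space of hyperplanes meeting $n$ convex sets, we also obtain results on transversals. The largest number of components of such a space is of order $n^d$, and in the plane it is the Turán number $\lfloor 3n^2/8\rfloor$.

Section 2 introduces margins and valleys. Center hyperplanes and transversals are studied in Sect. 3, and compared with earlier work in Sect. 3.6. Section 4 deals with separation.

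## 2 Gauge distances, margins and valleys

Let $d\ge2$ and let $A$ be a set of $n\ge d+1$ users. Each user has a *cost* $f_a:\mathbb R^d\to\mathbb R$, which is convex, tends to infinity with $\|x\|$, and has minimum $0$. It is *smooth* if it is differentiable wherever it is positive. The main example is $f_a(x)=\gamma_a(x-a)$, where $a$ is a point and $\gamma_a$ is the gauge of a compact convex set $B_a$ with the origin in its interior. For a hyperplane $H$ put

$$\mathcal D_a(H)=\min_{x\in H}f_a(x),\qquad \Psi(H)=\max_{a\in A}\mathcal D_a(H).$$

A *center hyperplane* minimizes $\Psi$. If $\gamma_a$ is a norm with dual $\gamma_a^\circ$, and $H$ has equation $\langle u;x\rangle=\beta$, then [14]

$$\mathcal D_a(H)=|\langle u;a\rangle-\beta|\,/\,\gamma_a^\circ(u).\tag{1}$$

Let $K_a(r)=\{f_a\le r\}$, whose interior for $r>0$ is $\{f_a<r\}$. The function $\Psi$ is continuous, and $T_r=\{\Psi\le r\}$ is the compact set of hyperplanes meeting every $K_a(r)$.

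A *valley* at level $r$ is a connected component of $T_r$ on which $\Psi=r$. These are the isolated local optima of the abstract. Each strict local minimizer forms a valley, and so does each component of the set of center hyperplanes.

A *signed set* is a map $\sigma:A\to\{-1,0,1\}$. We write $a\in\sigma$ if $\sigma(a)\ne0$, and $|\sigma|$ for the number of such $a$. Subsets of $\sigma$ keep its signs. It is *mixed* if both signs occur.

A *family* $\mathcal K=(K_a)_{a\in A}$ consists of nonempty compact convex sets. We call $\sigma$ *separable* for $\mathcal K$ if some affine function $w$ satisfies $\sigma(a)w>0$ on $K_a$ for all $a\in\sigma$. It is *weakly separable* if some nonzero $w$ satisfies the weak inequalities. By the separation theorem, $\sigma$ is not separable if and only if there is a *dependence*

$$\sum_{a\in\sigma}\sigma(a)\mu_a\,(p_a,1)=0,\qquad p_a\in K_a,\quad \mu_a\ge0\text{ not all zero}.\tag{2}$$

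To *thicken* a family is to add a small ball to each of its sets. This does not change which signed sets are separable. After thickening, every weakly separable signed set is separable.

The *margin* $\rho(\sigma)$ is the least $r\ge0$ for which $\sigma$ is not separable for $(K_a(r))$. It is infinite if and only if $\sigma$ is not mixed. If $0<\rho(\sigma)<\infty$, a limit of separating functions weakly separates $\sigma$ at level $\rho(\sigma)$. The zero set of any function that does so is called a *maximum-margin separator* of $\sigma$. For gauges this is the support vector machine [5] of the labelled points, each measuring distance in its own way.

## 3 Local optima of center hyperplane problems

### 3.1 Structural properties

**Theorem 1** *Let $H$ be a local minimizer of $\Psi$ with $\Psi(H)=r>0$. Then $H$ is a maximum-margin separator of a signed set $\sigma$ with $|\sigma|\le d+1$ and $\rho(\sigma)=r$. If the costs are smooth, every signed set with finite positive margin has exactly one maximum-margin separator.*

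*Proof* Let $H=\{w=0\}$. If $\mathcal D_a(H)=r$, then $H$ supports $K_a(r)$ at some point $p_a$. Let $\sigma(a)$ be the sign of $w$ on the interior of $K_a(r)$, and put $\sigma(a)=0$ for the other users.

Suppose that these points admit no dependence (2). Then some affine $v$ has $\sigma(a)v(p_a)<0$ for all $a\in\sigma$. For small $\delta>0$ the function $w+\delta v$ takes both signs on every $K_a(r)$. Its zero set has $\Psi<r$, a contradiction.

So a dependence exists. The vectors $(p_a,1)$ lie in a $d$-dimensional space, so by Carathéodory's theorem we may reduce $\sigma$ to at most $d+1$ elements. It is not separable at level $r$, whereas $w$ separates it at every level in $[0,r)$. This proves the first claim.

For the second, take a dependence at level $\rho(\sigma)$ and an index with $\mu_a>0$. By (2), every weakly separating function vanishes at $p_a$. Its zero set thus supports $K_a(\rho(\sigma))$ at $p_a$, and smoothness leaves one such hyperplane. □

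**Corollary 2** *Suppose that the costs are smooth and $\min\Psi>0$. The maximum-margin separators of the signed sets with at most $d+1$ elements form a set of $O(n^{d+1})$ hyperplanes containing every local minimizer. All local minimizers are strict, and they are exactly the valleys.*

*Proof* The first claim is Theorem 1. A non-strict local minimizer is a limit of other local minimizers, which finiteness excludes. Points of valleys are local minimizers because $T_r$ has finitely many components, by Lemma 3 below. □

Each candidate can be found by bisection on $r$, every step being a convex feasibility problem involving at most $d+1$ users.

### 3.2 The upper bound

The signed sets form a simplicial complex $\Sigma$, the boundary of the $n$-dimensional cross-polytope. For real $r$ let $\Sigma_r=\{\sigma:\rho(\sigma)>r\}$.

Call a rational chain *symmetric* if the involution $\sigma\mapsto-\sigma$ multiplies it by $(-1)^{d+1}$. Let $Z_r$ and $Y_r$ be the spaces of symmetric cycles and symmetric boundaries of $\Sigma_r$ in degree $d-1$. Let $\Gamma_r$ be the space of locally constant functions $T_r\to\mathbb Q$ modulo constants.

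**Lemma 3** *There are isomorphisms $Z_r/Y_r\cong\Gamma_r$ under which, for $r'<r$, the map induced by $\Sigma_r\subset\Sigma_{r'}$ is restriction to $T_{r'}$. In particular, $T_r$ has finitely many components.*

*Proof* For $r<0$ both sides vanish, since $T_r=\emptyset$ and $\Sigma_r=\Sigma$ is a sphere of dimension $n-1\ge d$.

Let $r\ge0$, and let $\mathbb S$ be the unit sphere of the space of affine functions, a $d$-sphere. The sets

$$U_a^\pm=\{w\in\mathbb S:\ \pm w>0\text{ on }K_a(r)\}$$

are open, their nonempty intersections are contractible by convexity, and their nerve is $\Sigma_r$. Let $U$ be their union and $X=\mathbb S\setminus U$, so that $T_r=X/\pm$.

We use two standard results.

- For a finite open cover with contractible nonempty intersections, the nerve and the union have isomorphic homology, naturally with respect to maps of covered spaces [2].
- For closed $X\subset\mathbb S$, local degrees identify $H_d(\mathbb S,\mathbb S\setminus X;\mathbb Q)$ with the locally constant functions on $X$ [3, Theorem VI.7.8].

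The exact sequence of the pair $(\mathbb S,U)$ then identifies $H_{d-1}(\Sigma_r;\mathbb Q)$ with the locally constant functions on $X$ modulo constants, compatibly with restriction. The antipodal map has degree $(-1)^{d+1}$. Hence symmetric classes correspond to even functions, that is, to functions on $T_r$. □

Define

$$M(n,d)=\sum_{j=2}^d(-1)^{d-j}(2^{j-1}-1)\binom nj+\frac{1-(-1)^d}2.$$

Thus $M(n,2)=\binom n2$, $M(n,3)=3\binom n3-\binom n2+1$ and $M(d+1,d)=2^d-1$.

**Theorem 4** *There are at most $M(n,d)$ valleys. Equality holds if and only if*

$$\rho(\sigma)<\rho(\tau)\quad\text{whenever }\tau\subset\sigma,\ |\tau|=d,\ |\sigma|=d+1\text{ and }\sigma\text{ is mixed}.\tag{3}$$

*Proof* The valleys at level $r$ are the components of $T_r$ that miss $T_{r'}$, for $r'$ slightly below $r$. Their number is the dimension of the kernel of $\Gamma_r\to\Gamma_{r'}$. The one exception is $r=\min\Psi$, where $T_{r'}$ is empty and the number is larger by one.

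Write $Y_{r-}$ for the value of $Y_{r'}$ just below $r$. By Lemma 3 the number of valleys is

$$1+\sum_r\dim\frac{Z_r\cap Y_{r-}}{Y_r}\ \le\ 1+\sum_r\dim\frac{Y_{r-}}{Y_r}\ =\ 1+\dim Y_{-\infty}-\dim Y_{+\infty}.\tag{4}$$

Only margins contribute to the sums. Equality holds if and only if $Y_{r-}\subset Z_r$ for all $r$. Now $Y_{r-}$ is spanned by the boundaries of the symmetrized $d$-simplices of margin at least $r$. As $\sigma$ and $-\sigma$ share no vertex, the condition says that every facet of such a simplex has margin greater than $r$. This is (3).

The symmetric chains form a direct summand of the augmented chain complex of $\Sigma$, which is exact in degrees up to $d-1$. In degree $j-1\ge0$ this summand has dimension $2^{j-1}\binom nj$. In degree $-1$ it has dimension $1$ if $d$ is odd and $0$ otherwise. Therefore

$$\dim Y_{-\infty}=\sum_{j=1}^d(-1)^{d-j}2^{j-1}\binom nj-\frac{1-(-1)^d}2.$$

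For large $r$, the complex $\Sigma_r$ consists of two opposite simplices on $n$ vertices. Hence

$$\dim Y_{+\infty}=\binom{n-1}d=\sum_{j=0}^d(-1)^{d-j}\binom nj.$$

Substitution in (4) gives $M(n,d)$. □

Taking $f_a=\operatorname{dist}(\cdot,K_a)$ shows that the hyperplane transversals of any $n$ compact convex sets form at most $M(n,d)$ components, since these are the valleys at level $0$.

### 3.3 Sharpness for convex costs

A *chain* is a sequence of families $\mathcal K^0,\dots,\mathcal K^m$ with $K^k_a\subset K_a^{k-1}$. A signed set is *new* in step $k$ if it is separable for $\mathcal K^k$ but not for $\mathcal K^{k-1}$.

A chain in $\mathbb R^e$ is *complete* if no mixed set is separable for $\mathcal K^0$, and all signed sets with at most $e+1$ elements are separable for $\mathcal K^m$. It is a *staircase* if, moreover, each step has exactly one new pair $\pm\sigma$ with $|\sigma|\le e+1$.

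**Lemma 5** *Let $e\ge1$. Suppose that in each step of a complete chain in $\mathbb R^e$, no new set with at most $e+1$ elements has a new proper subset. Then a staircase exists in $\mathbb R^e$.*

*Proof* Consider only signed sets with at most $e+1$ elements. It suffices to split any step $\mathcal K,\mathcal K'$ with new sets $\sigma$ and $\tau\ne\pm\sigma$, by inserting a family for which exactly one of them is separable. The hypothesis is preserved, so we can repeat this and then delete idle steps.

By thickening the chain with decreasing radii, we may assume $K'_a\subset\operatorname{int}K_a$. The families $(1-t)\mathcal K+t\mathcal K'$ decrease with $t$. We are done unless $\sigma$ and $\tau$ are both separable exactly for $t>t_0$, with the same $t_0<1$.

Let $\mathcal J$ be the family at $t_0$, so that $K_a'\subset\operatorname{int}J_a$. By passage to the limit, $\tau$ is weakly separated for $\mathcal J$ by some $w\ne0$. Take a dependence for $\sigma$ with points $p_a\in J_a$. All its coefficients are positive, since the proper subsets of $\sigma$ are separable. Put $K''_a=\operatorname{conv}(K_a'\cup\{p_a\})$ for $a\in\sigma$, and $K_a''=K_a'$ otherwise. Then $\sigma$ is not separable for $\mathcal K''$.

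Suppose that $\tau$ is not separable for $\mathcal K''$ either. It then has a dependence with points $q_a\in K_a''$ and, again, positive coefficients. Applying $w$ shows $w(q_a)=0$, so $q_a$ is on the boundary of $J_a$. The only point of $K_a''$ that can lie there is $p_a$. Thus every $a\in\tau$ belongs to $\sigma$, and $q_a=p_a$.

We now have two affine dependences among the $p_a$, and they are not proportional. Add to the first the multiple of the second, smallest in absolute value, that annuls a coefficient. This gives a dependence for a proper subset of $\sigma$, a contradiction. □

**Lemma 6** *A staircase exists in $\mathbb R^e$ for every $e\ge0$.*

*Proof* For $e=0$ a single family suffices. Let $\mathcal K^0,\dots,\mathcal K^m$ be a thickened staircase in $\mathbb R^{e-1}$. Let $\pm\sigma_k$ be its $k$th new pair, and let $w_k$ separate $\sigma_k$ for $\mathcal K^k$. For $\lambda,\theta>0$ put $\pi_0=0$, $\pi_k=\sum_{l=1}^k\lambda^lw_l$, and

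$$P_a^k=\operatorname{conv}\bigcup_{l\ge k}\{(x,\pi_l(x)):x\in K_a^l\}\ +\ \{0\}\times[-\theta,\theta]\ \subset\ \mathbb R^{e-1}\times\mathbb R.$$

The set $P_a^k$ projects onto $K_a^k$ and contains the graph of $\pi_k$ over $K_a^k$. Hence $\mathcal P^k$ and $\mathcal K^k$ have the same separable sets.

For $l\ge k$ we have $\pi_l-\pi_{k-1}=\lambda^kw_k+O(\lambda^{k+1})$. Choosing first $\lambda$ and then $\theta$ small, we obtain

$$\sigma_k(a)\,(y-\pi_{k-1}(x))\ge\theta\quad\text{for all }k,\ a\in\sigma_k,\ (x,y)\in P_a^k.$$

For $0<\delta\le\theta$ define

$$Q_a^k=\{(x,y)\in P_a^{k-1}:\sigma_k(a)(y-\pi_{k-1}(x))\ge\delta\}\quad(a\in\sigma_k),$$

and $Q_a^k=P_a^{k-1}$ for the other users. Then $P_a^k\subset Q_a^k\subset P_a^{k-1}$, and $\sigma_k$ is separable for $\mathcal Q^k$. Therefore $\mathcal Q^k$ and $\mathcal K^k$ have the same separable sets with at most $e$ elements.

We claim that for small $\delta$ no proper superset of $\sigma_k$ is separable for $\mathcal Q^k$. Otherwise, let $\delta\to0$ and take a limit $v\neq0$ of normalized separating functions. It does not change sign on $P_b^{k-1}$, for some $b\notin\sigma_k$. For $a\in\sigma_k$ we have $\sigma_k(a)v\ge0$ on the closure of $\bigcup_\delta Q_a^k$, which contains the graph of $\pi_{k-1}$ over $K_a^{k-1}$. Since $\sigma_k$ is not weakly separable for $\mathcal K^{k-1}$, the function $v(x,\pi_{k-1}(x))$ vanishes identically. So $v$ is a multiple of $y-\pi_{k-1}(x)$. But this function takes the values $\pm\theta$ on $P_b^{k-1}$, which proves the claim.

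Finally, choose one point in each $P_a^m$, in general position. The chain $\mathcal P^0,\mathcal Q^1,\dots,\mathcal Q^m$, followed by these points, satisfies the hypothesis of Lemma 5. □

**Theorem 7** *For all $n>d\ge2$ there are smooth convex costs for which $\Psi$ has exactly $M(n,d)$ local minimizers, all strict.*

*Proof* Take a staircase in $\mathbb R^d$, and $\delta>0$ such that thickening by $\delta$ changes no separable set. Put

$$f_a(x)=\delta^{-2}\sum_{k=0}^m r_k\operatorname{dist}(x,K_a^k)^2.$$

On $K_a^k$ only the terms with index above $k$ are nonzero. We can therefore choose $1=r_m<r_{m-1}<\dots<r_0$ successively so that $f_a\le r_k$ on $K_a^k$ for all $a$. Then $K_a(r_k)$ lies between $K_a^k$ and its $\delta$-thickening. Hence distinct mixed pairs $\pm\sigma$ with $|\sigma|\le d+1$ have distinct margins, and (3) holds.

Any $d+1$ points of a hyperplane are affinely dependent, so $T_1=\emptyset$ and $\min\Psi>0$. Theorem 4 and Corollary 2 complete the proof. □

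### 3.4 Gauges and norms

Gauges force the sets $K_a(r)$ to grow homothetically. In the plane this does not lower the maximum.

**Theorem 8** *For $d=2$ and $n\ge3$ there are $n$ points with smooth gauges for which $\Psi$ has exactly $\binom n2$ local minimizers, all strict.*

*Proof* Write $\ell_t(x,y)=y-tx$. For $m=1,\dots,n$ define points $z_m,b_m,v_m$ by

$$\ell_t(z_m)=\tfrac12t^2-\tfrac12(t-m)^2,\qquad \ell_t(b_m)=n^2(2t-2m+1),\qquad \ell_t(v_m)=m+\tfrac12-t.$$

Very near $z_m$ choose short segments $E_{jm}$, $j<m$, with slopes very near $m$, on different edges of the graph of a convex piecewise linear function. Let $H_{jm}$ be the line through $E_{jm}$. It is close to the line $\ell_m=m^2/2$.

Next choose $0<r_1\ll\dots\ll r_n$, and then a large $\Lambda$. Put $a_m=r_mb_m$. Let $B_j$ be the convex hull of a small disc around the origin, the point $\Lambda v_j$, and the segments

$$E_{ij}-b_j\quad(i<j),\qquad E_{jk}-a_j/r_k\quad(k>j).$$

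Fix $j<m$, and consider the scaled sets $C_i=K_{a_i}(r_m)/r_m=a_i/r_m+B_i$.

- $C_j$ contains $E_{jm}$ and lies below $H_{jm}$. Indeed, $\ell_t(v_j)<0$ for $t$ near $m$. Its other generators are near $0$, $z_j-b_j$ or $z_k$ with $k\ne m$, where $\ell_m<m^2/2$.
- $C_m$ contains $E_{jm}$ and lies above $H_{jm}$. Indeed, the $E_{im}$ lie on a convex graph, and $\ell_t(v_m)>0$ for $t$ near $m$. Its other generators are near $b_m$ or $b_m+z_k$, where $\ell_m>m^2/2$.
- For $i<m$, $i\ne j$, the set $C_i$ has points strictly on both sides of $H_{jm}$, namely on $E_{im}$ and near $0$.
- For $i>m$, the point $a_i/r_m$ is strictly below $H_{jm}$, and $a_i/r_m+\Lambda v_i$ is strictly above it.

Thus the pair $a_j,a_m$ with opposite signs has margin $r_m$. Its only maximum-margin separator is $r_mH_{jm}$, which meets the interior of every other $K_{a_i}(r_m)$. Adding any third signed user therefore lowers the margin, and (3) holds.

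These strict inequalities survive small perturbations of the data. We may thus make the gauges smooth and the points noncollinear, and apply Theorem 4 and Corollary 2. □

Two tools serve in the remaining constructions. Let $H(s,\beta)\subset\mathbb R^{d-1}\times\mathbb R$ be the zero set of $w(x,y)=y-\langle s;x\rangle-\beta$.

**Lemma 9** *Let $h:\mathbb R^{d-1}\to\mathbb R$ be convex, $\epsilon=\pm1$, $c>0$, and let $\Omega$ be a compact set of pairs $(s,\beta)$. For all large $R$, the point $a=(0,\epsilon cR)$ can be given a norm such that on $\Omega$ we have $\epsilon w(a)>0$ and*

$$\mathcal D_a(H(s,\beta))=1-\frac{h(s)+\epsilon\beta}{cR+h(s)}.$$

*Proof* On a large ball, $h(s)=\max_{(\xi,\eta)\in C}(\langle\xi;s\rangle+\eta)$ for some compact $C$. Define the dual norm by

$$\gamma_a^\circ(-s,t)=\max\Big\{\|s\|,\ \max_{(\xi,\eta)\in C}|\langle\xi;s\rangle+(\eta+cR)t|\Big\}.$$

For large $R$ we have $\gamma_a^\circ(-s,1)=cR+h(s)$ on that ball. Now use (1). □

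For an integer $k\ge1$, let $F$ be the piecewise linear interpolant of $s^2$ at the multiples of $k$. Let $F_i$ be the affine function equal to $F$ on $[(i-1)k,ik]$, and put

$$\varphi_j(s)=|\operatorname{dist}(s,2k\mathbb Z)-j|-\tfrac12,\qquad j=0,\dots,k.$$

Each $\varphi_j$ is convex between consecutive multiples of $k$. At these multiples its slope drops by at most $2$, while that of $F$ rises by $2k$. So $F+\varphi_j$ is convex. Moreover $\min_j\varphi_j(s)=\operatorname{dist}(s,\mathbb Z)-\frac12$, and for $0<j<k$,

$$(F+\varphi_j-F_i)(s)=|s-s_{ij}|-\tfrac12\quad\text{on }[(i-1)k,ik],\tag{5}$$

where the $s_{ij}$ are distinct integers, each interior to its interval.

**Theorem 10** *Let $k=\lfloor n/d\rfloor-4\ge1$. There are $n$ points with norms that have exactly $k^d$ center hyperplanes. Consequently, for fixed $d$, the largest number of components of the space of hyperplane transversals to $n$ compact convex sets is $\Theta(n^d)$.*

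*Proof* Let $F_*=\max_{1\le i\le k}F_i$ and $W=[0,k^2]\times[0,k]^{d-2}$. Let $\chi$ range over the $2(d-1)$ affine functions whose nonnegativity defines $W$. Consider the inequalities

$$\beta\ge F_i(s_1),\qquad \beta\le F_*(s_1)+\chi(s),$$
$$\beta\le(F+\varphi_j)(s_1),\qquad \beta\le F_*(s_1)+|s_l-j|-\tfrac12,$$

for $1\le i\le k$, $0\le j\le k$ and $2\le l\le d-1$. The first line forces $s\in W$, where $F=F_*$. The solutions are then the pairs $(s,F(s_1))$ with $s\in W\cap(\mathbb Z+\frac12)^{d-1}$. There are $k^d$ of them.

Place $d$ users over affinely independent points of $\mathbb R^{d-1}$. Give them ellipsoidal unit balls, tall enough to meet these $k^d$ hyperplanes and so thin that no vertical hyperplane meets all $d$ balls. The transversals of these balls form a compact set $\Omega$ of pairs $(s,\beta)$.

Each of the inequalities has the form $h(s)+\epsilon\beta\ge0$ with $h$ convex. By Lemma 9 it is equivalent on $\Omega$ to $\mathcal D_a\le1$ for one further user. We have used $dk+4d-3\le n$ users, and give the others very large unit balls. Then $T_1$ consists of the $k^d$ hyperplanes. The open set $\{\Psi<1\}$ is finite, hence empty, so all of them are optimal. The upper bound is Theorem 4. □

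### 3.5 Line transversals in the plane

In the plane, fewer valleys fit on one level than on all levels together.

**Theorem 11** *For $n\ge4$, the largest number of components of the space of line transversals to $n$ compact convex sets in the plane is $\lfloor3n^2/8\rfloor$.*

*Proof* The directions of lines strictly separating $K_a$ from $K_b$ form an open arc $I_{ab}$, possibly empty, in the circle of unoriented directions. By Helly's theorem on the line, a direction carries a transversal if and only if it lies in no $I_{ab}$. The transversals with a given direction form an interval. So we must count the components of the complement of $\bigcup I_{ab}$.

Suppose there are $c\ge2$. Choosing one arc in each component of the union gives a graph on $A$ with $c$ edges, whose arcs are nonempty and pairwise disjoint.

Suppose that this graph contains a complete subgraph on five vertices. The five sets are pairwise disjoint, and each of the ten gaps between their arcs carries a transversal to them. During a half-turn, the order of $K_a$ and $K_b$ along a transversal changes exactly when $I_{ab}$ is crossed. The ten orders are therefore distinct, even up to reversal. But $m\ge4$ disjoint compact convex sets in the plane admit at most $2m-2$ such orders [8], and $2\cdot5-2<10$. So there is no such subgraph, and Turán's theorem [18] gives $c\le\lfloor3n^2/8\rfloor$.

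For the lower bound, take three mutually tangent unit discs and the small disc between them touching all three. The six tangent lines at the contact points have distinct directions. Divide $A$ into four classes of nearly equal size, one for each disc.

For two classes of sizes $p$ and $q$, use (5) with $k=q+1$. Give the $i$th user of the first class the point $(x,y)$ with $y-sx\equiv F_i(s)$. Give the $j$th user of the second a polygon on which $\max(y-sx)=(F+\varphi_j)(s)$ for $0\le s\le pk$. In this range, a line of slope $s$ passes strictly below the point and above the polygon if and only if $|s-s_{ij}|<\frac12$.

Carry this picture to the contact point $z$ of the two discs by $(x,y)\mapsto z+\delta x\,\mathbf t+\delta^2y\,\mathbf n$. Here $\mathbf t$ is the unit tangent, and $\mathbf n$ is the unit normal pointing into the first disc. Each user receives three pieces in this way. Let $K_a$ be their convex hull.

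For small $\delta$ and slopes $\delta s$ with $0\le s\le pk$, only the pieces at $z$ matter for separating the two classes, because the other contact points lie strictly off the tangent line. Since $I_{ab}$ is connected, it is the image of the interval $|s-s_{ij}|<\frac12$. We obtain $\lfloor3n^2/8\rfloor$ pairwise disjoint nonempty arcs. Users of one class have intersecting sets after we add the center of their disc to each of them, which does not affect the preceding argument. So there are no other arcs, and the complement has $\lfloor3n^2/8\rfloor$ components. □

### 3.6 Connection with known results

The dependence in Theorem 1 is a local form of the non-separability of projections in [15, Theorem 4]. Reading it as optimality in a convex subproblem is in the spirit of reverse convex programming [9]. It is this reading that gives finiteness for mixed gauges.

With one common gauge and full-dimensional $A$, a strict local optimum corresponds to a vertex of the polar of $\operatorname{conv}A-\operatorname{conv}A$. McMullen's theorem [13], applied to $(A\times\{0\})\cup(-A\times\{1\})$, bounds their number by $O(n^{\lceil d/2\rceil})$. Mixing the gauges thus roughly doubles the exponent.

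Transversals have long been studied through the separable subfamilies [1, 16]. For a single level, the order $O(n^d)$ also follows from Kovalev's bound on the number of components of the complement of a union of convex sets [11]. Theorem 4 counts all levels at once. Its bookkeeping is that of persistent homology [7], and it is akin to the upper bound theorems for nerves of convex sets [6, 10].

For strictly convex sets no $d$ of which meet a common $(d-2)$-flat, the transversal space has complexity $O(n^{d-1})$ [4]. Theorem 10 shows that this fails for arbitrary convex sets. Similarly, Theorem 11 is the counterpart for overlapping sets of the bound $2n-2$ in [8].

## 4 Distance to linear separation

Let $A$ be divided into classes $\mathcal S^\ge$ and $\mathcal S^\le$ of sizes $p,q\ge1$. For an oriented hyperplane $\{w=0\}$, let each user of $\mathcal S^\ge$ pay its least cost on $\{w\ge0\}$, and each user of $\mathcal S^\le$ its least cost on $\{w\le0\}$. Let $\Psi_{\rm sep}$ be the largest payment. For gauges, its minimum is the distance to linear separability of [15].

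Put $\epsilon_a=-1$ on $\mathcal S^\ge$ and $\epsilon_a=1$ on $\mathcal S^\le$, so that $\epsilon_a$ indicates the wrong side. Subsets of $A$ now always carry these signs. Define valleys as before, and let

$$N(p,q,d)=\binom{p+q-1}d-\binom{p-1}d-\binom{q-1}d.$$

**Theorem 12** *The function $\Psi_{\rm sep}$ has at most $1+N(p,q,d)$ valleys. Equality holds if and only if (3) holds for the subsets of $A$. Theorem 1 remains valid for $\Psi_{\rm sep}$.*

*Proof* For $r\ge0$, the set $\{\Psi_{\rm sep}\le r\}$ is the complement in $\mathbb S$ of $\bigcup_aU_a^{\epsilon_a}$. Repeat the proofs of Lemma 3 and Theorem 4 with this cover, using all chains instead of the symmetric ones. For $r<0$ the complex is a simplex on $p+q$ vertices. For large $r$ it consists of two disjoint simplices on $p$ and $q$ vertices. A simplex on $m$ vertices has $\binom{m-1}d$ independent boundaries in degree $d-1$, so (4) gives the bound and the equality case. In the proof of Theorem 1, the active users now have $\sigma(a)=\epsilon_a$, and nothing else changes. □

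Each user now matters on one side only, and this allows us to attain the bound with norms. For convex functions $h_a$ on $\mathbb R^m$, numbers $c_a>0$ and a mixed set $S\subset A$, put

$$G_S(s,\beta)=\max_{a\in S}\frac{h_a(s)+\epsilon_a\beta}{c_a}.$$

**Lemma 13** *For every $m\ge1$ one can choose the $h_a$ and distinct $c_a$ such that all $G_S$ are coercive and*

$$\min G_{S\cup\{b\}}>\min G_S\quad\text{for all mixed }S\text{ with }|S|\le m+1\text{ and all }b\notin S.\tag{6}$$

*Proof* For finite convex functions converging pointwise to a coercive one, the minima converge, and so do the minimizers if the limit has only one. Hence (6) survives small perturbations.

For $m=1$ use (5) with $k=q+1$. Give one class the functions $-F_i$, $1\le i\le p$, and the other the functions $F+\varphi_j$, $1\le j\le q$, with all $c_a=1$. The pair $i,j$ has its unique minimizer at $s=s_{ij}$, where the term of every other user is strictly larger. This gives (6). Then perturb the $c_a$ to be distinct.

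Assume (6) for some $m$. After mollifying and adding $\kappa\|s\|^2$ for a small $\kappa>0$, the $h_a$ are smooth and the $h_a-\kappa\|s\|^2$ are convex. Each $G_S$ has a unique minimizer $(s_S,\beta_S)$. If $|S|\le m+2$, every term of $G_S$ is active there, since otherwise deleting an inactive one would contradict (6) or unboundedness for unmixed sets.

We next make the points $s_S$, $|S|\le m+2$, pairwise distinct. By continuity it suffices to treat one coincidence $s_S=s_{S'}$ at a time. We may take $a\in S\setminus S'$, and we perturb only $h_a$.

- If $S=\{a,b\}$, then $s_S$ minimizes the smooth function $h_a+h_b$. Adding a small linear function to $h_a$ moves it.
- If $|S|\ge3$, subtract a small constant from $h_a$. Suppose that $s_S$ does not move. The changes $\Delta\beta$ of $\beta_S$ and $\Delta t$ of the minimum then satisfy $\Delta\beta=\epsilon_bc_b\,\Delta t$ for two other users $b\in S$. Both changes therefore vanish, and $a$ is no longer active, a contradiction.

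Now lift to a paraboloid. Put $\hat s_S=(s_S,\|s_S\|^2)$ and $C_a=\operatorname{conv}\{\hat s_S:a\in S,\ |S|\le m+2\}$, and define

$$\hat h_a(s,y)=h_a(s)+\kappa\max\{0,\,y-\|s\|^2\}+\Lambda\operatorname{dist}((s,y),C_a).$$

This function is coercive, and it is convex because the first two terms add up to $(h_a-\kappa\|s\|^2)+\kappa\max\{y,\|s\|^2\}$. It is at least $h_a(s)$, with equality exactly at the points $\hat s_S$ generating $C_a$.

For $|S|\le m+2$ all terms of $G_S$ are active at its minimizer. The lifted function $\hat G_S$ therefore has the same minimum, attained only at $(\hat s_S,\beta_S)$. If $b\notin S$, then $\hat s_S\notin C_b$. For large $\Lambda$ the term of $b$ exceeds this minimum at that point. This is (6) for $m+1$. □

**Theorem 14** *Let $p,q\ge1$ and $p+q>d\ge2$. There are linearly separable classes of $p$ and $q$ points, with smooth norms, for which $\Psi_{\rm sep}$ has one valley at level $0$ and exactly $N(p,q,d)$ local minimizers of positive value. These are strict local minimizers of both $\Psi_{\rm sep}$ and $\Psi$.*

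*Proof* Use Lemma 13 with $m=d-1$. Let $\Omega$ be a closed ball containing all minimizers of all $G_S$ in its interior. Apply Lemma 9 to each triple $h_a,\epsilon_a,c_a$ with a common $R$. As $R\to\infty$,

$$R\Big(1-\min_{a\in S}\mathcal D_a(H(s,\beta))\Big)\to G_S(s,\beta)\quad\text{uniformly on }\Omega.$$

For large $R$, the maximum of $\min_{a\in S}\mathcal D_a$ over $\Omega$ thus exceeds its maximum over the boundary of $\Omega$. The functions separating $S$ at a given level form a convex cone. At levels between these two maxima, the corresponding connected set of oriented hyperplanes meets $\Omega$ but not its boundary.

Hence all maximum-margin separators of $S$ lie in the interior of $\Omega$, and $R(1-\rho(S))\to\min G_S$. For large $R$, (6) gives (3). All the inequalities used are strict, so we may make the norms smooth and move the points into general position.

By Theorem 12 there are $1+N(p,q,d)$ valleys. The classes are strictly separable by a horizontal hyperplane, so the weakly separating functions form a convex cone with interior. This is the one valley at level $0$. The local minimizers of positive value are maximum-margin separators. As in Corollary 2, they are finite in number, strict, and equal to the remaining valleys. They lie in the interior of $\Omega$, where every point is on its wrong side and so $\Psi_{\rm sep}=\Psi$. □

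*Remark 15* Nonseparable data come within lower-order terms of the bound. If $q\ge d+1$, add to $\mathcal S^\ge$ a point interior to $\operatorname{conv}\mathcal S^\le$, with a very large unit ball. The classes, now of sizes $p+1$ and $q$, are not separable, and the $N(p,q,d)$ strict local minimizers persist.

*Remark 16* Take $p$ and $q$ nearly equal, with $d$ fixed. Theorem 14 then gives center problems with smooth norms and $(1-2^{1-d}-o(1))\binom nd$ strict local optima. This is within a factor $2^{d-1}+o(1)$ of Theorem 4.

## 5 Concluding remarks

The number of valleys of a minmax hyperplane problem is determined by the margins of its groups of at most $d+1$ users. This has led to exact maxima for center problems with convex costs, for planar center problems with gauges, and for separation with norms. The same argument bounds the components of transversal spaces, for which we found the exact maximum in the plane.

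Two constants remain undetermined for $d\ge3$. We do not know whether gauges attain $M(n,d)$, nor the leading constant for the number of components of a single transversal space. The side constraints allowed in [15] have not been considered here.
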